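# MEMORY BOUNDS FOR ESTIMATING MIXED CONDITION NUMBERS OF A LINEAR LEAST SQUARES SOLUTION IN ONE PASS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A full rank least squares problem with $n$ unknowns can be solved by reading its rows once and keeping $O(n^2)$ numbers. We study how much must be kept to know the sensitivity of $k$ solution components to componentwise perturbations of the data. For integer data whose entries and number of rows are polynomially bounded, a randomized one-pass algorithm estimates the mixed condition number in the Euclidean norm within a factor $\alpha>1$ using
$$n^2\left(1+\frac{k}{(\alpha^2-1)^2}\right)$$
bits, up to a logarithmic factor. We prove a matching lower bound for all one-pass algorithms when $\alpha\le n$ and $k/(\alpha^2-1)^2\le n/\alpha^8$. We also show that, up to logarithmic factors, any constant-factor estimate for the whole solution takes $n^3$ bits, whereas $n^2$ bits suffice for the infinity norm or with a second pass.

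**Keywords:** linear least squares, componentwise perturbations, condition estimation, dual norm, one-pass algorithm, lower bound.

**AMS Subject Classification (2020):** 65F35, 65F20, 68Q17, 68W27.

## 1. Introduction.

Large linear least squares problems (LLSP) $\min_x\|Ax-b\|_2$ are often solved incrementally. Each observation updates a triangular factor or the normal equations and is then discarded. This loses nothing for a normwise sensitivity analysis: the Frobenius-norm condition number of a linear functional $L^Tx$ can be recovered from $A^TA$, $x$ and the norm of the residual [1, 2].

Componentwise perturbations behave differently. Baboulin and Gratton [3], extending [5], used the adjoint of the derivative to express the corresponding condition numbers of $L^Tx\in\mathbb R^k$. They found a closed formula for the number $K_\infty$ associated with the infinity norm. For the number $K_2$ associated with the Euclidean norm they gave the bound $K_2\le\sqrt k\,K_\infty$, which recurs in later work on related problems [6, 7]. These expressions sum, over all entries of the data, absolute values of terms that depend on the final solution. The terms therefore cannot be formed until the entries have been discarded.

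We ask what must be stored, in addition to the triangular factor, to recover these condition numbers. Suppose that the rows are read once, that they have integer entries, and that $K_2$ is wanted within a factor $\alpha$. Put $\sigma=k/(\alpha^2-1)^2$. Our main result (Theorem 3) has two parts.

* A randomized algorithm succeeds with $O(n^2(1+\sigma))$ words of logarithmic length.
* For $k$ solution components, $\alpha\le n$ and large $n$, every randomized algorithm needs $\Omega\bigl(n^2(1+\min\{\sigma,n/\alpha^8\})\bigr)$ bits.

Thus, with the storage of a constant number of triangular factors, the loss $\sqrt k$ can be reduced to $O(k^{1/4})$. For $k\le\sqrt n$ the exponent $1/4$ is optimal. For $L=I$, any constant factor requires cubic memory, so that this condition number is harder to maintain than the solution itself by a factor of about $n$. The two bounds do not match in general when $\sigma>n/\alpha^8$. They concern memory, and we make no claim that the final estimate is computed in polynomial time.

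Condition estimation by random perturbations was developed for the LLSP in [10]. Estimating a 1-norm by the median of Cauchy samples is due to Indyk [9]. The new ingredient in our upper bound is an estimator built from scalar products of such samples. Scalar products of samples are used to estimate spectra in [12], and our analysis borrows a symmetrization argument from [20].

The one-pass lower bounds for regression in [4] are quadratic in $n$. The cost of storing a matrix so as to approximate $\|Yu\|_1$ for a later vector $u$ is studied in [15]. The results closest to ours are those of Li and Woodruff [16] on the spectral norm, which have the same dependence on $\alpha$; see also [8, 13]. They bound the dimension of *linear* sketches, while our lower bound allows any method of compressing the rows. Its proof combines a conditioned second moment, as in work on spiked matrices [18], with hypercontractivity, as in [11].

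Section 2 treats the estimation of an operator norm in general. Section 3 applies the results to the LLSP.

## 2. Estimating an operator norm from limited information.

### 2.1. Preliminary results.

The letters $c,C$ denote positive absolute constants, and $\|X\|_{2,1}=\max_{\|u\|_2=1}\|Xu\|_1$. Let $J\in\mathbb R^{k\times\nu}$ have columns $J_e$. For a norm on $\mathbb R^k$ with dual $\|\cdot\|_*$, duality [3, Theorem 1] gives
$$K:=\max_{\|\delta\|_\infty\le1}\|J\delta\|=\max_{\|u\|_*=1}\varphi(u),\qquad \varphi(u)=\|J^Tu\|_1. \tag{1}$$
We write $K_2$ and $K_\infty$ for the Euclidean and infinity norms.

We use the following known facts.

**(F1)** *Little Grothendieck theorem* [19, Section 5]. There is a probability vector $\mu$ such that $\|J\delta\|_2^2\le\frac\pi2K_2^2\sum_e\mu_e\delta_e^2$ for all $\delta$. Equivalently, omitting zero columns,
$$\sum_eJ_eJ_e^T/\mu_e\preceq\tfrac\pi2K_2^2I.$$

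**(F2)** *Symmetrization and contraction* [14]. If $g_1,\dots,g_s$ are i.i.d. integrable vectors, $\mathcal U$ is compact and the $\epsilon_a$ are independent random signs, then
$$\mathbb E\max_{u\in\mathcal U}\sum_a|u^Tg_a|\le s\max_{u\in\mathcal U}\mathbb E|u^Tg_1|+2\,\mathbb E\max_{u\in\mathcal U}\sum_a\epsilon_au^Tg_a .$$

**(F3)** Over a class of sets of VC dimension $d$, the expected largest difference between probabilities and frequencies in $s$ samples is at most $C\sqrt{d/s}$ [21, Section 8.3].

**(F4)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For a standard Gaussian $q\times h$ matrix $X$, the Chevet–Gordon inequality gives
$$\mathbb E\|X\|_2\le\sqrt q+\sqrt h,\qquad \mathbb E\|X\|_{2,1}\le q\sqrt{2/\pi}+\sqrt{qh}.$$
For $p$ uniform on the unit sphere of $\mathbb R^q$, we have $\mathbb Ee^{a^Tp}\le e^{\|a\|_2^2/(2q)}$. See [14, 21].

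**(F5)** *Hypercontractivity* [17]. If $w,w'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, $0\le\rho<1$, then
$$\mathbb Ef(w)f'(w')\le\|f\|_{1+\rho}\|f'\|_{1+\rho},$$
where the norms refer to Gaussian measure.

A *sample* of $J$ is a vector $g=J\hat\delta$. Here $\delta$ has independent standard Cauchy entries, and $\hat\delta$ is obtained by rounding each entry toward zero to a multiple of a step $\eta$. By stability of the Cauchy law, for every $u$,
$$u^TJ\delta\ \text{ is Cauchy with scale }\varphi(u),\qquad |u^Tg-u^TJ\delta|\le\eta\,\varphi(u). \tag{2}$$

### 2.2. Estimation from samples.

The first estimator is that of [9], together with its standard uniform version.

**Proposition 1.** *Let $0<\eta\le\varepsilon\le1/6$, and let $\hat\varphi(u)$ be a median of $|u^Tg_1|,\dots,|u^Tg_s|$ for independent samples. With probability at least $0.95$,*
$$(1-2\varepsilon)\varphi(u)\le\hat\varphi(u)\le(1+2\varepsilon)\varphi(u) \tag{3}$$
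*holds for $u=e_1,\dots,e_k$ if $s\ge C\varepsilon^{-2}\log(2k)$, and for all $u\in\mathbb R^k$ if $s\ge Ck\varepsilon^{-2}$.*

*Proof:* The modulus of a standard Cauchy variable has distribution function $\frac2\pi\arctan t$. At $t=1\pm\varepsilon$ this differs from $1/2$ by at least $\varepsilon/6$. Hence the median of the unrounded samples lies between $(1-\varepsilon)\varphi(u)$ and $(1+\varepsilon)\varphi(u)$ as soon as the frequencies of the two slabs $\{g:|u^Tg|\le(1\pm\varepsilon)\varphi(u)\}$ have error less than $\varepsilon/6$.

For $k$ fixed vectors this follows from Hoeffding's inequality. For all vectors it follows from (F3), since slabs have VC dimension $O(k)$. By (2), rounding moves the median by at most $\varepsilon\varphi(u)$. ∎

With fewer than $k$ samples, the maximum of $\hat\varphi$ can be inflated by vectors $u$ adapted to the samples. We avoid this by testing one set of samples against another.

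**Theorem 1.** *Let $\alpha>1$ and $\sigma=k/(\alpha^2-1)^2$. From $O(1+\sigma)$ independent samples, with $1/\eta$ a suitable integer of size $O(1+\sigma)$, one can compute $\hat K$ such that $K_2\le\hat K\le\alpha K_2$ with probability at least $0.95$.*

*Proof:* We may assume $J\ne0$. Take $\eta=1/128$ and independent samples $g_1,\dots,g_s,g'_1,\dots,g'_s$ with $s\ge10$. Define
$$\Theta=\frac1{s^2}\ \min_{P,Q}\ \max_{\epsilon\in\{\pm1\}^Q}\ \sum_{a\in P}\Bigl|\sum_{l\in Q}\epsilon_l\,g_a^Tg'_l\Bigr|,$$
where $P,Q\subset\{1,\dots,s\}$ each have at least $0.9s$ elements. We claim that, with probability at least $0.95$,
$$cK_2^2\le\Theta\le C\bigl(1+\sqrt{k/s}\bigr)K_2^2. \tag{4}$$

*Lower estimate.* Choose $\delta^*$ attaining the first maximum in (1), and put $v=J\delta^*/K_2$. Then $\|v\|_2=1$ and
$$\varphi(u)\ge|u^TJ\delta^*|=K_2|u^Tv|\quad\text{for all }u. \tag{5}$$
For fixed $u$, (2) gives $\mathbb P(|u^Tg|<\eta\varphi(u))\le2\eta$. So at least half of $s$ samples satisfy $|u^Tg|\ge\eta\varphi(u)$, except with probability at most $2^s(2\eta)^{s/2}=4^{-s}$.

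Apply this first to $u=v$ and the $g'_l$. For every admissible $Q$, the vector $u_Q=\sum_{l\in Q}\operatorname{sign}(v^Tg'_l)g'_l$ then satisfies $v^Tu_Q\ge0.4s\eta K_2$. By (5),
$$\varphi(u_Q)\ge0.4s\eta K_2^2.$$
Next condition on the $g'_l$, and apply the same fact to the $g_a$ and each of the at most $2^s$ vectors $u_Q$. For all admissible $P,Q$ we get
$$\sum_{a\in P}|g_a^Tu_Q|\ge(0.4s\eta)^2K_2^2.$$
The total probability of failure is at most $4^{-s}+2^{-s}<0.002$.

*Upper estimate.* Take $\mu$ from (F1). Truncate each sample by replacing $\hat\delta_e$ with zero whenever $|\hat\delta_e|>1000/\mu_e$, and call the results $\tilde g_a,\tilde g'_l$. Since $\mathbb P(|\hat\delta_e|>t)\le1/t$, a sample is changed with probability at most $1/1000$. By Markov's inequality, with probability at least $0.98$, at least $0.9s$ samples in each set are unchanged. In that event
$$s^2\Theta\le X:=\max_{u\in\mathcal U}\sum_{a=1}^s|u^T\tilde g_a|,\qquad \mathcal U=\Bigl\{\sum_{l=1}^s\epsilon_l\tilde g'_l:\|\epsilon\|_\infty\le1\Bigr\}.$$

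The truncated entries are independent and symmetric, with second moments at most $2000/\mu_e$. By (F1), the truncated samples have covariance at most $\tau I$, where $\tau=1000\pi K_2^2$. Applying (F2) to the unit sphere gives
$$\mathbb E\max_{u\in\mathcal U}\|u\|_2=\mathbb E\max_{\|y\|_2=1}\sum_l|y^T\tilde g'_l|\le s\sqrt\tau+2\sqrt{sk\tau}.$$
Applying it to $\mathcal U$, conditionally on the second set of samples, gives
$$\mathbb EX\le s\sqrt\tau\ \mathbb E\max_{u\in\mathcal U}\|u\|_2+2\sqrt{s\tau}\sum_l\mathbb E\|\tilde g'_l\|_2\le\tau s^2\bigl(1+4\sqrt{k/s}\bigr).$$
Thus $X\le100\,\mathbb EX$ with probability at least $0.99$, and (4) follows.

If $\alpha$ exceeds a suitable absolute constant $\alpha_0$, (4) shows that a multiple of $\sqrt\Theta$ is an estimate within a factor $\alpha$, for some $s=O(1+k/\alpha^4)$.

If $\alpha\le\alpha_0$, use Proposition 1 with $\varepsilon=\min\{1,\alpha-1\}/6$ and $\eta=1/\lceil1/\varepsilon\rceil$, and return $\max_{\|u\|_2=1}\hat\varphi(u)/(1-2\varepsilon)$. This takes $O(k/\varepsilon^2)=O(\sigma)$ samples. ∎

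### 2.3. A lower bound on the information required.

We now consider a matrix $Y$ that is summarized before a second matrix $T$ is known, the aim being to estimate $\|YT\|_{2,1}$.

Let $Y\in\mathbb R^{q\times N}$ and $G\in\mathbb R^{N\times h}$ be standard Gaussian. Let $p\in\mathbb R^q$ and $v\in\mathbb R^h$ be uniform unit vectors. All four are independent. For $\beta>0$ we set
$$w=Y^Tp,\qquad\lambda=\sqrt{\beta q/N},\qquad T_0=G,\qquad T_1=G+\lambda wv^T .$$
We write $\mathcal I$ for mutual information in natural units.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha>1$, $\beta=4(\alpha^2-1)$ and*
$$1\le h\le c_0N\min\{\beta^2,\beta^{-2}\}. \tag{6}$$
*Then one can choose $q$, with $h\le q\le N$ and $\lambda\le1$, and a number $\theta$ such that:*

*(a) With probability at least $0.98$,*
$$\alpha\bigl(\|YT_0\|_{2,1}+1\bigr)<\theta<\|YT_1\|_{2,1}-1 .$$

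*(b) Let $M$ be any random variable such that $(Y,M)$ is independent of $(G,p,v)$ and*
$$\mathcal I(Y;M)\le I_0:=10^{-8}hN/\beta^2 .$$
*Then the laws of $(M,T_0)$ and $(M,T_1)$ are at total variation distance at most $0.05$.*

*Proof:* Put $\varepsilon=\min\{1,\beta\}$ and $q=\lceil C_0h/\varepsilon^2\rceil$, with $C_0$ a large constant. If $c_0$ is small enough in terms of $C_0$, then (6) implies
$$h\le q\le N,\qquad N\ge10,\qquad q^2\le I_0. \tag{7}$$
In particular $\lambda^4=\beta^2q^2/N^2\le10^{-8}h/N\le1$.

*Part (a).* Put $m_0=q\sqrt{2N/\pi}$. Let $U$ be an orthonormal basis of the range of $G$. Then $YU$ is standard Gaussian, and (F4) gives, with probability at least $0.99$,
$$\|YT_0\|_{2,1}+1\le\|YU\|_{2,1}\|G\|_2+1\le m_0\bigl(1+C\sqrt{h/q}\bigr).$$

For $T_1$, consider $t=T_1v=Gv+\lambda w$. The vectors $Gv$ and $w$ are independent and standard Gaussian. Given $p$, they are also independent of $(I-pp^T)Y$. Hence
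$$\|Yt\|_2^2=(w^Tt)^2+\|t\|_2^2\,\chi,$$
where $\chi$ is chi-squared with $q-1$ degrees of freedom. By Chebyshev's inequality and $q\le N$, with probability at least $0.995$ we have
$$w^Tt\ge\sqrt N\bigl(\sqrt{\beta q}\,(1-Cq^{-1/2})-C\bigr),\qquad \|t\|_2\sqrt\chi\ge\sqrt{Nq}\,(1-Cq^{-1/2}).$$
These give $\|Yt\|_2\ge\sqrt{Nq(1+\beta)}\,(1-Cq^{-1/2})$, with a larger $C$.

The law of $Yt$ is rotation invariant, because replacing $(Y,p)$ by $(OY,Op)$, for $O$ orthogonal, leaves $w$ unchanged. A uniform unit vector of $\mathbb R^q$ has 1-norm at least $\sqrt{2q/\pi}\,(1-Cq^{-1/2})$ with probability at least $0.995$. Therefore, with probability at least $0.99$,
$$\|YT_1\|_{2,1}-1\ge m_0\sqrt{1+\beta}\,(1-Cq^{-1/2}).$$

Finally,
$$\frac{\sqrt{1+\beta}}\alpha=\sqrt{\frac{1+\beta}{1+\beta/4}}\ge1+\frac\varepsilon4 .$$
Choosing $C_0$ so that both relative error terms are at most $\varepsilon/10$ proves (a).

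*Part (b), step 1: truncation.* We first show that
$$\mathcal I(w;M)\le I_0/q. \tag{8}$$
Let $p$ be the first column of a Haar orthogonal matrix $O$ independent of $(Y,M)$. Given $O$, the $q$ vectors $Y^TOe_i$ are independent. So the numbers $\mathcal I(Y^TOe_i;M\mid O)$ have sum at most $I_0$, and they are equal by symmetry. Since $w$ is independent of $O$, we have $\mathcal I(w;M)\le\mathcal I(w;M\mid O)$, which gives (8).

Let $F_M$ and $f_M$ be the conditional densities of $Y$ and $w$ given $M$, with respect to Gaussian measure. Put $D=200I_0/q$, so that $D\ge q$ by (7). Define the event
$$\mathcal G=\bigl\{\|Y\|_2\le3\sqrt N,\quad F_M(Y)\le e^{qD},\quad f_M(w)\le e^D\bigr\}.$$
Since $-t\log t\le1$, the positive parts of $\log F_M(Y)$ and $\log f_M(w)$ have means at most $I_0+1\le2I_0$ and $I_0/q+1\le2I_0/q$. Markov's inequality and (F4) give $\mathbb P(\mathcal G)\ge0.97$.

Fix a value of $M$. Let $\Pi$ be the conditional law of $(Y,p)$ restricted to $\mathcal G$, without renormalization, and let $\pi_M\le1$ be its mass. For two pairs $(Y,p)$ and $(Y',p')$, put
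$$Z=w^Tw'=p^TYY'^Tp',\qquad\omega^2=324ND/q.$$
In the next two steps we prove that, for all $t>0$,
$$(\Pi\otimes\Pi)(|Z|>t)\le2e^{-t^2/\omega^2}+e^{-qD}\,\mathbf 1_{t\le8D}. \tag{9}$$

*Step 2: $t\le8D$.* Here we drop the third condition in $\mathcal G$. This enlarges the measure and makes $p,p'$ uniform and independent of $Y,Y'$.

Put $X=YY'^T$, so that $\|X\|_2\le9N$. For fixed $Y$, the function $Y'\mapsto\|X\|_F$ is $3\sqrt N$-Lipschitz and has Gaussian mean at most $3q\sqrt N$. Hence
$$\|X\|_F\le3\sqrt N\bigl(q+2\sqrt{qD}\bigr)\le9\sqrt{NqD} \tag{10}$$
outside a set of $Y'$ of Gaussian measure at most $e^{-2qD}$. Because $F_M(Y')\le e^{qD}$, the exceptional pairs have measure at most $e^{-qD}$.

Fix a pair satisfying (10). Let $\gamma$ be standard Gaussian in $\mathbb R^q$, and suppose $z^2\|X\|_2^2\le q^2/2$. By (F4), and then Jensen's inequality in the radial part of $\gamma$,
$$\mathbb E_{p,p'}e^{zZ}\le\mathbb E_{p'}e^{z^2\|Xp'\|_2^2/(2q)}\le\mathbb E_\gamma e^{z^2\|X\gamma\|_2^2/(2q^2)}\le e^{z^2\|X\|_F^2/q^2}\le e^{z^2\omega^2/4}.$$
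The values $z=\pm2t/\omega^2$ are allowed, since they satisfy $|z|<q/(20N)$. They give the tail bound $2e^{-t^2/\omega^2}$, and (9) follows in this range.

*Step 3: $t>8D$.* Under $\Pi$, the vector $w$ has a density $f\le e^D$ with respect to Gaussian measure. This density has mass at most one and is supported in $\|w\|_2^2\le9N$. We may therefore assume $t\le9N$. Put $\rho=t/(18N)\le1/2$. Then $\|f\|_{1+\rho}\le e^{\rho D}$.

The density of a Gaussian pair with correlation $\rho$, relative to an independent pair, is
$$(1-\rho^2)^{-N/2}\exp\frac{2\rho\,w^Tw'-\rho^2(\|w\|_2^2+\|w'\|_2^2)}{2(1-\rho^2)}.$$
On the support of $f\otimes f$, this is at least $e^{\rho t/2}$ when $Z>t$. By (F5),
$$(\Pi\otimes\Pi)(Z>t)\le e^{2\rho D-\rho t/2}\le e^{-\rho t/4}=e^{-t^2/(72N)}.$$
Replacing $f(w')$ by $f(-w')$ gives the same bound for $Z<-t$. As $\omega^2\ge72N$, this completes the proof of (9).

*Step 4: the second moment.* Given $(w,v)$, the density of $T_1$ relative to $T_0$ is
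$$\Lambda_{w,v}(G)=\exp\bigl(\lambda w^TGv-\lambda^2\|w\|_2^2/2\bigr).$$
It satisfies $\mathbb E_G\Lambda_{w,v}\Lambda_{w',v'}=\exp(\lambda^2Z\,v^Tv')$. By (F4), the average of this quantity over $v,v'$ is at most $e^{aZ^2}$, where
$$a=\frac{\lambda^4}{2h},\qquad a\omega^2=\frac{32400\,\beta^2I_0}{hN}=3.24\cdot10^{-4}.$$

Let $\Lambda=\int\mathbb E_v\Lambda_{w,v}\,d\Pi$, which has mean $\pi_M$. By (9),
$$\begin{aligned}\mathbb E_G(\Lambda-\pi_M)^2&\le\iint(e^{aZ^2}-1)\,d\Pi\,d\Pi\\&=\int_0^\infty2at\,e^{at^2}\,(\Pi\otimes\Pi)(|Z|>t)\,dt\\&\le4a\omega^2+e^{64aD^2-qD}.\end{aligned}$$
Now $64aD^2=\frac{64}{324}a\omega^2\,qD/N\le qD/2$, and $qD\ge200$. The last line is therefore less than $0.04^2$.

The conditional density of $T_1$ given $M$ is $\Lambda$ plus a nonnegative function of mean $1-\pi_M$. The conditional total variation distance is thus at most $0.02+(1-\pi_M)$. Averaging over $M$ gives $0.05$. ∎

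## 3. Condition numbers for a linear functional of an LLSP solution in one pass.

### 3.1. Least squares conditioning.

Let $A\in\mathbb R^{m\times n}$ have full column rank and rows $a_i^T$. Let $x=A^\dagger b$ and $r=b-Ax$, and let $L\in\mathbb R^{n\times k}$ with $k\le n$. We put $B=[A,\ b]$ and $\nu=m(n+1)$.

A componentwise relative perturbation is an entrywise product $[\Delta A,\ \Delta b]=\delta\circ B$, with $\delta\in\mathbb R^\nu$ arranged as a matrix. Its first order effect on $L^Tx$ is
$$J\delta=L^T(A^TA)^{-1}\bigl(\Delta A^Tr+A^T(\Delta b-\Delta A\,x)\bigr). \tag{11}$$
With this $J$, the numbers $K_2$ and $K_\infty$ of (1) are the mixed condition numbers of [3]. If $L^Tx$ has no zero component, the componentwise condition number is
$$K_c=\max_i\varphi(e_i)/|(L^Tx)_i|.$$
When $r=0$, transposing (11) gives
$$\varphi(u)=\sum_{i=1}^md_i\,\bigl|a_i^T(A^TA)^{-1}Lu\bigr|,\qquad d=|A||x|+|b|. \tag{12}$$

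### 3.2. Choice of a computational model.

The entries of $B$ are integers of modulus at most $W$. The numbers $n,k,W,\alpha$ and an upper bound on $m$ are known in advance.

A *one-pass algorithm with $S$ bits* receives the rows of $B$ one at a time and carries at most $S$ bits from each row to the next. It may be randomized, and its computations are otherwise unrestricted. It *estimates $K$ within a factor $\alpha$* if, for every full rank input, its output lies in $[K,\alpha K]$ with probability at least $3/4$.

### 3.3. Accumulation of the samples.

Although $J$ is unknown until the last row, its samples can be prepared during the pass.

**Proposition 2.** *Let $1/\eta$ be an integer. A one-pass algorithm with $O\bigl(sn^2\log(2mnWs/\eta)\bigr)$ bits produces $x$ and $s$ independent samples of $J$, except on an event of probability at most $0.01$. The matrix $L$ may be supplied after the pass.*

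*Proof:* We accumulate $\Gamma=B^TB$ and, for each sample,
$$\Gamma'=(\hat\delta\circ B)^TB+B^T(\hat\delta\circ B).$$
These are sums over the rows. Each row of $\hat\delta$ is drawn when it is needed and then forgotten.

At the end, $\Gamma$ determines $A^TA$ and $x$. Since $B\binom{-x}{1}=r$, equation (11) reads
$$J\hat\delta=L^T(A^TA)^{-1}[I_n,\ 0]\ \Gamma'\binom{-x}{1}.$$

With probability at least $0.99$, all the Cauchy variables have modulus at most $100\nu s$. Then $\Gamma$ and the matrices $\Gamma'/\eta$ have integer entries of $O(\log(2mnWs/\eta))$ bits, which we store exactly. ∎

### 3.4. Construction of hard problems.

By (12), the solution determines which rows contribute to the condition number. The next proposition uses this to let the last $n$ rows select any one of about $n/4$ earlier matrices.

**Proposition 3.** *Let $n$ be sufficiently large, $N=\lfloor n/4\rfloor$, $q\le N$, $h\le\min\{k,N\}$ and $L=[e_1,\dots,e_k]$. Let $Y_1,\dots,Y_N\in\mathbb Z^{q\times N}$ and $T\in\mathbb Z^{N\times h}$ have entries of modulus at most $n^4$, and let $1\le j\le N$.*

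*There is a consistent full rank LLSP with at most $n^2$ rows and integer entries of modulus at most $n^{64}$ such that:*

* *its last $n$ rows depend only on $(j,T)$;*
* *its other rows depend only on $Y_1,\dots,Y_N$;*
* *its condition number satisfies*
$$\Bigl|\tfrac14n^{40}K_2-\|Y_jT\|_{2,1}\Bigr|\le n^{-2}. \tag{13}$$

*If $h=1$, then (13) also holds for $K_\infty$.*

*Proof:* Split the unknowns, in this order, into $y\in\mathbb R^h$, three vectors $z,\xi,\xi'\in\mathbb R^N$, and a remaining part $\zeta$. Put $H=n^{20}$, and let $\mathbf 1\in\mathbb R^q$ be the vector of ones. The first $2qN$ equations are
$$Y_iz+(\xi_i-\xi'_i)\mathbf 1=0,\qquad Y_iz-(\xi_i-\xi'_i)\mathbf 1=0,\qquad i=1,\dots,N.$$
The last $n$ equations are
$$Hy=0,\qquad H(z-Ty)=0,\qquad\xi=e_j,\qquad\xi'=e_j,\qquad\zeta=0 .$$

The solution has $\xi=\xi'=e_j$ and all other components zero, and the residual vanishes. The last $n$ rows form a square matrix with smallest singular value at least one, so $\|A^\dagger\|_2\le1$. In (12), the weight equals 2 on the $2q$ rows involving $Y_j$ and on the two rows $\xi_j=1$, $\xi'_j=1$. All other weights are zero.

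Because both signs occur in the first equations, $A^TA$ has no entries coupling $(y,z)$ to the other unknowns. Its $(y,z)$ block is $H^2Q+E$, where
$$Q^{-1}=\begin{pmatrix}I&T^T\\T&I+TT^T\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\0&2\sum_iY_i^TY_i\end{pmatrix}.$$
We have $\|Q^{-1}\|_2\le n^{10}$, $\|E\|_2\le n^{11}$ and $E\succeq0$. The resolvent identity gives
$$\|(H^2Q+E)^{-1}-H^{-2}Q^{-1}\|_2\le H^{-4}n^{31}.$$

Consider first the functional $y$, and let $u\in\mathbb R^h$ be a unit vector. The vector $t=(A^TA)^{-1}\binom u0$ is supported on $(y,z)$, and its $z$ part satisfies $\|H^2t_z-Tu\|_2\le n^{-9}$. By (12), $\varphi(u)=4\|Y_jt_z\|_1$. Since $\|Y_j\|_{2,1}\le n^6$, the condition number of $y$ satisfies (13) with $n^{-3}$ on the right.

Now multiply all columns of $A$, except those of $y$, by $n^{44}$. Column scaling commutes with componentwise relative perturbations. The derivative of $y$ is therefore unchanged, and the derivatives of the other components are divided by $n^{44}$.

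Before scaling, the condition number of the whole solution was at most $\|d\|_2\|A^\dagger\|_2\le n$. Including the other $k-h$ components thus changes the condition number by at most $n^{-43}$, in either norm. This proves (13). When $h=1$ the two norms agree on $y$, which gives the last assertion. ∎

### 3.5. Memory bounds for some norms on the solution space.

#### 3.5.1. The 2-norm.

**Theorem 3.** *Let $1\le k\le n$, $\alpha>1$ and $\sigma=k/(\alpha^2-1)^2$.*

*(a) For every $L$, a one-pass algorithm estimates $K_2$ within a factor $\alpha$ with*
$$O\Bigl(n^2(1+\sigma)\log\bigl(mnW(2+\sigma)\bigr)\Bigr)\ \text{bits}.$$

*(b) Suppose that $n$ is sufficiently large, $\alpha\le n$ and $L=[e_1,\dots,e_k]$. Every one-pass algorithm that estimates $K_2$ within a factor $\alpha$ uses*
$$S\ge c\,n^2\bigl(1+\min\{\sigma,\ n/\alpha^8\}\bigr)\ \text{bits}.$$
*This holds even for consistent problems with $m\le n^2$ and $W=n^{64}$.*

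*Proof:* Part (a) follows from Theorem 1 and Proposition 2. For (b), let $N=\lfloor n/4\rfloor$.

*The term $n^2$.* Use Proposition 3 with $q=h=1$. Let the $Y_i$ consist of independent uniform bits, and take $T=e_l$. By (13) and $\alpha\le n$, the estimate reveals the $l$th bit of $Y_j$ with probability at least $3/4$. The state of the algorithm before the last $n$ rows does not depend on $(j,l)$. By Fano's inequality, this state has mutual information at least $c$ with each of $N^2$ independent bits. Hence
$$S\ge cN^2. \tag{14}$$

*The main term.* Put $\beta=4(\alpha^2-1)$ and
$$h=\min\bigl\{k,\ \lfloor c_0N\min\{\beta^2,\beta^{-2}\}\rfloor\bigr\}.$$
Suppose first that $h\ge1$. Take $q,\theta,I_0$ from Theorem 2, and let $Y_1,\dots,Y_N$ be independent standard Gaussian $q\times N$ matrices. For a real matrix $X$, let $\bar X$ be $n^3X$ rounded to the nearest integers and clipped to $[-n^4,n^4]$.

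Give the algorithm the first rows of Proposition 3 for $\bar Y_1,\dots,\bar Y_N$, and let $M$ be its state. By independence,
$$\sum_{i=1}^N\mathcal I(Y_i;M)\le\mathcal I(Y_1,\dots,Y_N;M)\le S .$$
Suppose that $S\le NI_0$. Then some index $j$ satisfies $\mathcal I(Y_j;M)\le I_0$. Form $T_0,T_1$ as in Section 2.3 with $Y=Y_j$. Complete the input with the rows for $(j,\bar T)$, where $T$ is either $T_0$ or $T_1$.

With probability at least $0.99$, both $\|Y_j\|_2$ and $\|T\|_2$ are at most $6\sqrt N$. In that event these two matrices are not clipped, and
$$\bigl|n^{-6}\|\bar Y_j\bar T\|_{2,1}-\|Y_jT\|_{2,1}\bigr|\le C/n.$$
Together with (13), this gives
$$\Bigl|\tfrac14n^{34}K_2-\|Y_jT\|_{2,1}\Bigr|\le1 .$$

Let $\hat K$ be the output. By Theorem 2(a), the event $\frac14n^{34}\hat K>\theta$ has probability at most $0.28$ for $T=T_0$ and at least $0.72$ for $T=T_1$. But $\hat K$ is computed from $(M,T)$ and fresh randomness, so this contradicts Theorem 2(b). Therefore
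$$S>NI_0=10^{-8}N^2h/\beta^2\ge c\,n^2\min\{\sigma,\ n/\alpha^8\},$$
where the last step uses the definition of $h$ and $\beta\le4\alpha^2$.

It remains to treat $h=0$. If $\beta>1$, then $\beta^2>c_0N$. So $n/\alpha^8$ is bounded, and (14) suffices. If $\beta\le1$, then $\beta^2<1/(c_0N)$. The algorithm is also valid for the larger factor at which $\beta^2=1/(c_0N)$. For that factor $h=1$, and the preceding argument gives $S\ge cn^3$. ∎

**Corollary 1.** *Consider problems with $m\le n^2$ and $W=n^{64}$, and let $L=[e_1,\dots,e_k]$.*

*(a) For $L=I$ and any fixed $\alpha>1$, the memory required to estimate $K_2$ in one pass is $\Omega(n^3)$ and $O(n^3\log n)$ bits.*

*(b) With $O(n^2\log n)$ bits, a factor $O(k^{1/4})$ is attainable. If $k\le\sqrt n$ and $\ell\ge1$, every factor attainable with $n^2\ell$ bits is at least $c(k/\ell)^{1/4}$.*

*Proof:* Only the last assertion needs an argument. We may assume $\alpha\le n$. Theorem 3(b) then forces either $k/\alpha^4\le C\ell$ or $k^2/\alpha^8\le n/\alpha^8\le C\ell$. Both give the stated bound. ∎

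In Corollary 1(a), the complete data occupy $O(n^3\log n)$ bits. On this class of problems, no one-pass estimator saves more than a logarithmic factor over storing every observation.

**Remark 1.** A second pass removes the cubic cost. Let $L=[e_1,\dots,e_k]$. Once $\Gamma$ is known, each column of $J$ can be computed when its row is read again. We can then accumulate the $s=O(k/\varepsilon^2)$ samples of Proposition 1 directly as vectors of $\mathbb R^k$.

Every column of $J$ has norm at most $K_2$, and the Cauchy variables are bounded as in Proposition 2. Floating point numbers of logarithmic length therefore keep the error in each sample below $\varepsilon K_2$. Such errors change $\max_{\|u\|_2=1}\hat\varphi(u)$ by at most $\varepsilon K_2$. Thus two passes give a factor $1+O(\varepsilon)$ with $O(n^2+k^2/\varepsilon^2)$ words.

**Remark 2.** Proposition 2 takes $O(sn^2)$ arithmetic operations per row. Evaluating $\Theta$ by enumeration takes time exponential in $s$. For the factor $O(k^{1/4})$, however, $s$ is a constant. The total number of arithmetic operations is then $O(mn^2)$, the same order as for solving the problem.

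#### 3.5.2. The infinity norm and the componentwise norm.

For these norms, the maximum in (1) is taken over only $k$ directions, and the dependence on $k$ becomes logarithmic.

**Theorem 4.** *Let $0<\varepsilon\le1$. A one-pass algorithm with*
$$O\bigl(n^2\varepsilon^{-2}\log(2k)\log(2mnW/\varepsilon)\bigr)$$
*bits estimates $K_\infty$ within a factor $1+\varepsilon$. The same holds for $K_c$ when $L^Tx$ has no zero component.*

*Conversely, for large $n$ and $L=[e_1,\dots,e_k]$, estimating $K_\infty$ in one pass within this factor requires $cn^2\min\{\varepsilon^{-2},n\}$ bits, even for $m\le n^2$ and $W=n^{64}$.*

*Proof:* We have $K_\infty=\max_i\varphi(e_i)$, and $K_c$ is a weighted maximum of the same numbers. The upper bounds follow from Proposition 1, applied with $\varepsilon/6$, and Proposition 2.

For the lower bound, repeat the proof of Theorem 3(b) with $k$ replaced by 1 in the definition of $h$, and use the last assertion of Proposition 3. ∎

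## 4. Conclusion.

Mixed and componentwise condition numbers of a least squares solution can be estimated after the observations have been discarded, provided that random derivatives of the normal equations are accumulated along with them. The memory required depends strongly on the norm of the solution space. For the whole solution and a fixed factor, it is quadratic in $n$ for the infinity norm and cubic for the Euclidean norm, up to logarithmic factors.

For $k$ components and polynomially bounded data, we determined the trade-off between memory and accuracy, up to a logarithmic factor, in the range $\alpha\le n$, $k/(\alpha^2-1)^2\le n/\alpha^8$. Outside this range a gap remains. In particular, for $L=I$ and nearly quadratic memory, our results place the best attainable factor between $n^{1/8}$ and $n^{1/4}$, up to logarithmic factors.

## References

[1] M. Arioli, M. Baboulin, and S. Gratton. A partial condition number for linear least-squares problems. *SIAM J. Matrix Anal. Appl.*, 29(2):413–433, 2007.

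[2] M. Baboulin, J. Dongarra, S. Gratton, and J. Langou. Computing the conditioning of the components of a linear least squares solution. arXiv:0710.0829, 2007.

[3] M. Baboulin and S. Gratton. Using dual techniques to derive componentwise and mixed condition numbers for a linear functional of a linear least squares solution. Preprint 08–43, Departamento de Matemática, Universidade de Coimbra, 2008.

[4] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *Proc. STOC*, 2009.

[5] F. Cucker, H. Diao, and Y. Wei. On mixed and componentwise condition numbers for Moore–Penrose inverse and linear least squares problems. *Math. Comp.*, 76(258):947–963, 2007.

[6] H.-A. Diao. Mixed and componentwise condition numbers for a linear function of the solution of the linear least squares problem with equality constrains. arXiv:1612.03645, 2016.

[7] H.-A. Diao and Y. Sun. Mixed and componentwise condition numbers for a linear function of the solution of the total least squares problem. arXiv:1612.08337, 2016.

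[8] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Lifting linear sketches: optimal lower bounds and adversarial robustness. In *Proc. STOC*, 2025.

[9] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53(3):307–323, 2006.

[10] C. S. Kenney, A. J. Laub, and M. S. Reese. Statistical condition estimation for linear least squares. *SIAM J. Matrix Anal. Appl.*, 19(4):906–923, 1998.

[11] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *Proc. STOC*, 2011.

[12] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 45(5):2218–2247, 2017.

[13] A. Krishnan, S. Mohanty, and D. P. Woodruff. On sketching the $q$ to $p$ norms. In *Proc. APPROX/RANDOM*, 2018.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

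[15] Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 50(4):1287–1335, 2021.

[16] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In *Proc. APPROX/RANDOM*, 2016.

[17] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

[18] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 46(5):2416–2451, 2018.

[19] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49(2):237–323, 2012.

[20] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 54(4), Article 21, 2007.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
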